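# Stochastic Approximation with Controlled Markov Noise without Kernel Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that stochastic approximation (SA) with parameter-dependent Markov noise follows its mean-field ODE even when the transition kernel is merely measurable in the parameter and the update is discontinuous. Apart from ergodicity conditions, we require that the stationary law be continuous, that the update be continuous on average, and that it contain independent noise with a density, however small. The result holds from every initial point, almost surely on the event that the iterates are bounded. The condition on the noise is sharp: for every noise law without a density, we construct a four-state instance that converges to the wrong point. For Gaussian noise, we also bound the sampling bias independently of the horizon. This gives a rate of order $\sqrt{\tau/T}$ for non-convex stochastic gradient descent with relaxation time $\tau$, again with no regularity of the kernel.

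## 1 Introduction

Many learning algorithms alternate between one step of a Markov chain and one step on a parameter $\theta$ that controls the chain. Examples include persistent contrastive divergence [19], stochastic EM with MCMC [12], and Markovian score climbing [17]. They are justified by the *ODE method*: the parameter moves slowly, so the chain should stay near its stationary law $\pi_\theta$, and the parameter should follow the averaged update.

There are two main ways to make this argument rigorous. One solves a *Poisson equation* for the kernel $K_\theta$ and uses the regularity of its solution in $\theta$ [1, 4, 6, 11]. The other passes to the limit in *occupation measures*, using weak continuity of the kernel [5]. Fort et al. [8] extended the first approach to discontinuous updates, while keeping Hölder continuity of the kernel.

Both approaches need a small move of $\theta$ to cause a small change in $K_\theta$. However, it is usually $\pi_\theta$ that is regular by design. The sampler may round a number of leapfrog steps, form blocks by thresholding learned couplings, or switch between algorithms. Laitinen and Vihola [14, Section 6] point out that kernel continuity can be hard to verify or simply false. The remedy they discuss is to update the parameter increasingly rarely [7]. This leaves open whether the ODE method is valid for discontinuous kernels when the parameter moves at every step.

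In this paper, we answer this question with a dichotomy. If the additive noise has a Lebesgue density, the ODE method needs neither continuity of the kernel nor pointwise continuity of the update (Theorem 2). For every other noise law, the same statement is false (Theorem 3). Our proof never compares the kernels at two parameter values. It follows the relative entropy of the current parameter–state pair, and shows that a typical parameter step barely changes the *law* of this pair.

Our second contribution is quantitative. For Gaussian noise and kernels with a spectral gap, we bound the average squared sampling bias by a quantity that is linear in the relaxation time and does not grow with the horizon (Theorem 4 and Corollary 2).

## 2 Preliminaries

### 2.1 Problem settings and stochastic approximation

We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Let $\mathsf X$ be a standard Borel space. For $\theta\in\mathbb R^d$, let $K_\theta$ be a Markov kernel on $\mathsf X$ with invariant law $\pi_\theta$. All kernels and functions are jointly measurable in $(\theta,x)$. We study the recursion

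$$
X_t\sim K_{\theta_{t-1}}(X_{t-1},\cdot),\qquad 
\theta_t=\theta_{t-1}+\gamma_t\big[H(\theta_{t-1},X_t)+r_t(\theta_{t-1},X_t)+\xi_t\big].\tag{1}
$$

The noise $\xi_t\sim\mu$ is independent of $X_t$ and of the past. It may be intrinsic or injected. The functions $r_t$ are the usual vanishing remainders, such as rounding errors: they are bounded, and $\sup_{\theta,x}|r_t|\to0$. We put

$$
h(\theta)=\int H(\theta,x)\,\pi_\theta(\mathrm dx),\qquad g_t=H(\theta_{t-1},X_t)-h(\theta_{t-1}).
$$

### 2.2 The ODE method and its existing guarantees

We call a sequence $(U_t)$ *negligible* if, for every $T>0$,

$$
\lim_{s\to\infty}\max\Big\{\Big|\sum_{t=s+1}^m\gamma_tU_t\Big| : m\ge s,\ \sum_{t=s+1}^m\gamma_t\le T\Big\}=0 .
$$

The ODE method rests on the Kushner–Clark condition [13], which says that $(g_t+r_t+\xi_t)$ is negligible. If this holds, $(\theta_t)$ is bounded, and $h$ is locally Lipschitz, then the limit set of $(\theta_t)$ is internally chain transitive for $\dot\theta=h(\theta)$ [2, Proposition 4.1 and Theorem 5.7]. If moreover $h=-\nabla f$ and the critical values of $f$ have empty interior, such a set consists of critical points [2, Proposition 6.4].

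The closest earlier result is the following. We quote it only for comparison.

**Theorem 1 (Fort et al. [8, Theorem 2.1], abridged).** *Suppose that, uniformly on compact sets, $|H|\le cW$, the kernels are $W$-geometrically ergodic with a drift condition for $W^p$, $p>1$, and*

$$
\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_W\le cW(x)|\theta-\theta'|^{a},\qquad 
\int\sup_{|\theta'-\theta|\le\delta}|H(\theta',x)-H(\theta,x)|\,\pi_\theta(\mathrm dx)\le c\,\delta^{a}\tag{2}
$$

*for some $a\in(0,1]$. Suppose that $h$ has a coercive strict Lyapunov function, whose stationary set is compact and has an image with empty interior. Let $\gamma_t\propto (t+1)^{-\beta}$ with $\frac{1+a/p}{1+a}<\beta\le1$. Then SA, restarted on leaving a growing sequence of compact sets, converges almost surely to the stationary set.*

The first condition in (2) guards against a real danger. The parameter is computed from $X_t$, so its low-order digits can record $X_t$. A discontinuous rule can read these digits and choose the kernel as a function of the state. Such a choice need not preserve $\pi_\theta$, even though each kernel does.

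## 3 The ODE method without kernel continuity

We first state the results (Section 3.1), then outline the proof (Sections 3.2 and 3.3), and finally discuss the assumptions (Section 3.4).

### 3.1 Main result

We replace (2) by a condition on stationary quantities only.

**Assumption 1 (Continuity on average).** For every $\theta_*$, as $\theta\to\theta_*$,
$$
\mathrm{TV}(\pi_\theta,\pi_{\theta_*})\to0,\qquad \int|H(\theta,x)-H(\theta_*,x)|\,\pi_{\theta_*}(\mathrm dx)\to0 .
$$

**Assumption 2 (Ergodicity).** There are $p\ge2$ and $W:\mathsf X\to[1,\infty)$ with the following property. For each compact $\Theta\subset\mathbb R^d$, there are $c,b<\infty$, $\rho,\alpha\in(0,1)$ and a measurable $A\subset\mathsf X$ such that:

- (a) $|H(\theta,\cdot)|\le cW$ and $K_\theta W^p\le\rho W^p+b\mathbf 1_A$ for all $\theta\in\Theta$.
- (b) $\mathrm{TV}(K_\theta(x,\cdot),\pi_\theta)\le1-\alpha$ for all $\theta\in\Theta$ and $x\in A$.
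- (c) For every $R$, as $m\to\infty$,
$$
\eta_m(R):=\sup_{\theta\in\Theta,\ W(x)\le R}\mathrm{TV}\Big(\frac1m\sum_{i=1}^mK_\theta^i(x,\cdot),\ \pi_\theta\Big)\to0 .
$$

**Assumption 3 (Step sizes and moments).** The step sizes are positive and non-increasing, with $\gamma_{t+1}/\gamma_t\to1$, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^{1+p/2}<\infty$. The law $\mu$ has mean zero and a finite $p$-th moment.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\mu$ has a Lebesgue density. Then, for every initial point $(\theta_0,X_0)$, the sequence $(g_t+r_t+\xi_t)$ is negligible almost surely on the event $\{\sup_t|\theta_t|<\infty\}$.*

The results recalled in Section 2.2 then give the usual conclusions.

**Corollary 1.** *Suppose also that $h$ is locally Lipschitz. Almost surely on the same event, the limit set of $(\theta_t)$ is internally chain transitive. In particular, $\theta_t\to\theta^*$ if $\theta^*$ is globally asymptotically stable. If $h=-\nabla f$ and the critical values of $f$ have empty interior, then $\nabla f(\theta_t)\to0$.*

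The noise may, for instance, be uniform on an arbitrarily small ball. Its absolute continuity is exactly what is needed.

**Theorem 3.** *Suppose that Assumption 3 holds and that the singular part of $\mu$ has mass $m_\mu>0$. Let $\bar r_t\to0$ be any positive sequence. There is an instance of (1) with the following properties.*

- *There are four states, $\pi_\theta=\pi$ is uniform, and $K_\theta(x,\cdot)\ge\pi/2$.*
- *The update $H$ is affine in $\theta$, $h(\theta)=-\theta$, and $|r_t|\le\bar r_t$.*
- *From every initial point, $\theta_t\to(m_\mu/2)\,e_1\neq0$ almost surely, where $e_1$ is the first basis vector.*

This instance satisfies Assumptions 1 and 2. Hence the conclusion of Theorem 2 holds for all instances if and only if $\mu$ has a density. The complete proofs are in Appendices B and C.

### 3.2 Proof outline of Theorem 2

We first localize, by evaluating $K_\theta$, $\pi_\theta$ and $H(\theta,\cdot)$ at the projection of $\theta$ onto a large ball. The next two lemmas concern the localized recursion under the hypotheses of Theorem 2.

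A *warm start at time $s$* means that $\theta_{s-1}=\theta$ is deterministic and $X_s\sim\nu$ with $\nu\le\pi_\theta/\alpha$. We denote the joint laws just before and just after a parameter step by

$$
Q_j=\mathrm{Law}(\theta_{s+j-1},X_{s+j}),\qquad P_j=\mathrm{Law}(\theta_{s+j},X_{s+j}).
$$

**Lemma 1.** *As $n\to\infty$,*
$$
\delta_n:=\limsup_{s\to\infty}\ \sup_{\text{warm starts at }s}\ \frac1n\sum_{j=1}^n\mathrm{TV}(P_j,Q_j)\to0 .
$$

The kernel in use may change completely at every step. Nevertheless, by Lemma 1, the time-averaged joint law is almost invariant under the dynamics that keeps $\theta$ fixed and applies $K_\theta$. Ergodicity then forces the conditional law of the state to be close to $\pi_\theta$. A splitting argument removes the warm start.

**Lemma 2.** *For every $\varepsilon>0$, there are $n$ and $s_0$ such that, for all $s\ge s_0$, $\theta$ and $x$,*
$$
\Big|\mathbb E\Big[\frac1n\sum_{j=1}^ng_{s+j}\ \Big|\ \theta_s=\theta,\ X_s=x\Big]\Big|\le\varepsilon W(x).
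$$

Theorem 2 follows from Lemma 2 by martingale estimates.

### 3.3 Proof outline of Lemma 1 under frozen coefficients

Measure the parameter in units of $\gamma_s$, and suppose for the moment that $\pi$ and $H$ do not depend on it. The kernel still depends on it arbitrarily. In $n$ steps the parameter is unlikely to leave a cube of side $n^2$, which we regard as a torus.

Both half-steps of (1) preserve $M=\mathrm{Uniform}\otimes\pi$, so the relative entropy with respect to $M$ can only decrease. Since the noise has a density, this entropy starts at $\mathcal O(d\log n)$, after a small truncation. The average decrease per step is therefore $\mathcal O(d\log n/n)$.

A noisy parameter step decreases the entropy appreciably unless the density is almost flat in the parameter. An almost flat density is hardly changed by a bounded shift. Lemma 4 in Appendix A makes this precise, and gives an average change in total variation of order $\sqrt{d\log n/n}$.

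To return to the actual recursion, we use the density a second time. It makes small changes of the increment small in total variation. The actual and frozen chains can thus be coupled to agree *exactly* with high probability. Exact agreement is needed because a measurable kernel can distinguish arbitrarily close parameters.

### 3.4 Additional discussion on our assumptions

When $p\ge2$, the hypotheses of Theorem 1 imply Assumptions 1, 2(a) and 2(c). We allow $\gamma_t\propto t^{-\beta}$ for all $\beta\in(2/(p+2),1]$, which is a strictly larger range. Periodic kernels are allowed, and no one-step contraction is required.

Assumption 2(b) is automatic if $\mathsf X$ is finite and $\pi_\theta$ is positive. It also follows from the common minorization $K_\theta(x,\cdot)\ge\epsilon\nu_\theta$ on $A$. Indeed, then $\pi_\theta\ge\epsilon\pi_\theta(A)\nu_\theta$, and (a) gives $\pi_\theta(A)\ge(1-\rho)/b$. Appendix C.2 shows that (b) cannot be deleted.

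As an example, consider persistent contrastive divergence on $[0,1]^k$ with energy $E_\theta(x)=\sum_ic_i\max(0,a_i\cdot x-\theta_i)$, where $a_i\ne0$. The state consists of the sampler position $x$ and a fresh datum $y$ with a bounded density. With weight decay $\lambda>0$, the update is
$$
H=\nabla_\theta E_\theta(x)-\nabla_\theta E_\theta(y)-\lambda\theta .
$$
It jumps in $\theta$, but it satisfies Assumption 1. The iterates are bounded if the noise is. Theorem 2 thus applies with probability one to any measurable choice of invariant samplers whose Dobrushin coefficients are locally bounded away from one.

## 4 Finite-time analysis under Gaussian noise

### 4.1 A horizon-independent bound on the sampling bias

In this section, $\gamma_t=\gamma$, $r_t=0$ and $\mu=\mathcal N(0,\sigma^2\mathbf I_d)$. We take $\theta_0\sim\mathcal N(\theta^\circ,\gamma^2\sigma^2\mathbf I_d)$ for any $\theta^\circ$, and assume that
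$$
I_0:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_0\mid\theta_0)\,\|\,\pi_{\theta_0}\big)<\infty .
$$

**Assumption 4.** There are $G,L,\kappa,B\ge0$, $\upsilon\in(0,1]$ and $\tau\ge1$ such that, for all $\theta,\theta',x$:

- (a) $|H(\theta,x)|\le G$ and $|H(\theta,x)-H(\theta',x)|\le L|\theta-\theta'|^\upsilon+\kappa$.
- (b) The laws $\pi_\theta$ have positive densities $p_\theta$ with respect to a common measure, and $|\log p_\theta(x)-\log p_{\theta'}(x)|\le B|\theta-\theta'|$.
- (c) $\mathrm{Var}_{\pi_\theta}(K_\theta\psi)\le(1-1/\tau)\mathrm{Var}_{\pi_\theta}(\psi)$ for all $\psi\in L^2(\pi_\theta)$.

The constant $\kappa$ permits small jumps, such as quantization errors. For lazy reversible kernels, $\tau$ can be any upper bound on the inverse spectral gap.

**Theorem 4.** *Suppose that Assumption 4 holds. Put $\Gamma=(G^2+d\sigma^2)^{1/2}$, $\omega=L(\gamma\Gamma)^\upsilon+\kappa$, and*
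$$
w=B\gamma\Gamma+\frac{\omega\sqrt d}{\sigma}+\frac{\omega^2}{2\sigma^2},\qquad J_T=I_0+d\log\frac{(T+1)\Gamma}{\sigma\sqrt d}.
$$
*Then, for every $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_t\mid\theta_{t-1}),\pi_{\theta_{t-1}}\big)^2\le\tau\Big(w+\frac{J_T}{T}\Big).
$$

It matters that we condition only on the current parameter. When $\sigma$ is small, two consecutive parameters already reveal the update almost exactly.

### 4.2 Convergence rate for non-convex objectives

**Corollary 2.** *In Theorem 4, let $\upsilon=1$, $\kappa=0$, $\sigma=G/\sqrt d$ and $\gamma L\le1$. Suppose that $h=-\nabla f$, and put $\Delta=\mathbb Ef(\theta_0)-\inf f$. Then*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\theta_t)|^2\le\frac{2\Delta}{\gamma T}+14\gamma\tau G^2(dL+BG)+\frac{4\tau G^2J_T}{T}.
$$

With $\gamma\asymp(\tau T)^{-1/2}$ and the other constants fixed, the bound is $\mathcal O(\sqrt{\tau/T}+\tau\log T/T)$. Both results are proved in Appendix D.

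## 5 Related studies and discussion

**SA with controlled Markov noise.** Table 1 compares the regularity requirements. To our knowledge, Theorem 2 is the first ODE theorem that allows both a merely measurable kernel and a discontinuous update.

One can also regard the choice of kernel as an external control, as in Borkar [5]. The limit is then a differential inclusion that admits all feedback rules, so it does not single out $h$. In finite-time analyses such as [11], the bound involves the Lipschitz constant of the Poisson solution. The standard estimate of this constant is the Lipschitz constant of the kernel times the *square* of the mixing time [14, Lemma 8]. Corollary 2 has no such term.

*Table 1: Regularity in the parameter.*

| Study | Kernel | Update | Conclusion |
|---|---|---|---|
| Andrieu et al. [1] | Hölder | Hölder | a.s. convergence |
| Borkar [5] | weakly continuous | Lipschitz | a.s. tracking |
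| Fort et al. [8] | Hölder | Hölder on average | a.s. convergence |
| Karimi et al. [11] | Lipschitz Poisson solution | through the same condition | finite-time rate |
| Theorem 2 (noise with a density) | measurable | continuous on average | a.s. tracking |
| Corollary 2 (Gaussian noise) | measurable | Lipschitz | finite-time rate |

**Entropy methods.** Following a divergence of the current iterate, rather than of the trajectory, is a technique used for time-uniform bounds on Langevin algorithms [9, 20]. Deriving local equilibrium from bounded entropy production goes back to Guo et al. [10]. Benjamini et al. [3] use the slow growth of entropy to show that the law of a random walk is insensitive to a single step, and Lemma 1 is in the same spirit. Lemma 3 is due to Miclo [16], and the splitting is Nummelin's [18]. Finally, the dichotomy resembles Landauer's principle [15]: a controller can keep a system out of equilibrium only while it has fresh memory or can erase it.

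## 6 Limitations and future work

Theorem 2 does not establish boundedness of the iterates, and it does not cover projections. Unlike Theorem 1, it needs $p\ge2$, Assumption 2(b) and noise with a density, although neither of the last two can be deleted. We also keep the continuity of $\pi_\theta$, which generally fails for $\epsilon$-greedy reinforcement learning. Our finite-time bounds depend on the dimension, and they are informative only when the jumps of $H$ are small compared with the noise. Polynomial rates for updates that are only Hölder on average remain open.

## Appendix A: Auxiliary lemmas

For a probability density $v$ with respect to a probability measure $M$, let $\mathrm{Ent}(v)=\int v\log v\,\mathrm dM\ge0$. If a Markov kernel $S$ preserves $M$, then $S^*v$ denotes the density after one step of $S$.

**Lemma 3 (Miclo [16]).** *If $\mathrm{Ent}(v)<\infty$, then*
$$
\mathrm{Ent}(v)-\mathrm{Ent}(S^*v)\ge\|\sqrt v\|_{L^2(M)}^2-\|S^*\sqrt v\|^2_{L^2(M)}\ge0 .
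$$

*Proof.* Let $Z\sim M$ and $Z'\sim S(Z,\cdot)$. Put $a=v(Z)$ and $a'=S^*v(Z')=\mathbb E[a\mid Z']$. The left-hand side equals $\mathbb E[a\log(a/a')-a+a']$. By $\log y\ge1-1/y$ with $y=\sqrt{a/a'}$, this is at least $\mathbb E(\sqrt a-\sqrt{a'})^2$. Since $a'$ is a function of $Z'$, the latter is at least $\mathbb E(\sqrt a-\mathbb E[\sqrt a\mid Z'])^2$, which is the middle expression. ∎

**Lemma 4.** *Let $\mu$ have a density, mean zero and a finite second moment. Let $\mathbb T=(\mathbb R/\ell\mathbb Z)^d$ and $M=\mathrm{Unif}(\mathbb T)\otimes\pi$. Let $S$ map $(z,x)$ to $(z+H_*(x)+\xi,x)$, where $\xi\sim\mu$ and $|H_*|\le cW$. Then, for every density $v$ of finite entropy and every $R\ge1$,*
$$
\mathrm{TV}(S^*v,v)\le\int_{\{W>R\}}v\,\mathrm dM+CR\sqrt{\mathrm{Ent}(v)-\mathrm{Ent}(S^*v)},
$$
*where $C$ depends only on $c$ and $\mu$.*

*Proof.* Let $\varphi$ be the characteristic function of $\mu$. Near zero, $1-|\varphi(k)|^2=k^\top\mathrm{Cov}(\xi)k+o(|k|^2)$, and the covariance is positive definite. Since $\mu$ has a density, $|\varphi(k)|<1$ for $k\ne0$, and $\varphi$ vanishes at infinity. Hence $1-|\varphi(k)|^2\ge c_\mu(1\wedge|k|^2)$ for some $c_\mu>0$.

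Let $\psi=\sqrt v$, with Fourier coefficients $\hat\psi(k,x)$ in $z$, where $k\in(2\pi/\ell)\mathbb Z^d$. The kernel $S$ preserves $M$, and $S^*$ multiplies $\hat\psi(k,x)$ by a number of modulus $|\varphi(k)|$. Lemma 3 gives

$$
c_\mu\int\sum_k(1\wedge|k|^2)\,|\hat\psi(k,x)|^2\,\pi(\mathrm dx)\le\mathrm{Ent}(v)-\mathrm{Ent}(S^*v).\tag{3}
$$

The two densities have the same $x$-marginal, so the set $\{W>R\}$ contributes at most $\int_{\{W>R\}}v\,\mathrm dM$ to the total variation. On its complement, write $Y=H_*(x)+\xi$. By the Jensen and Cauchy–Schwarz inequalities,

$$
\Big(\frac12\int_{\{W\le R\}}|S^*v-v|\,\mathrm dM\Big)^2\le\int_{\{W\le R\}}\mathbb E|\psi(z-Y,x)-\psi(z,x)|^2\,\mathrm dM .
$$

By Parseval's identity, the right-hand side equals $\int_{\{W\le R\}}\sum_k\mathbb E|1-e^{ik\cdot Y}|^2\,|\hat\psi(k,x)|^2\,\pi(\mathrm dx)$. On this set,
$$
\mathbb E|1-e^{ik\cdot Y}|^2\le(4+c^2R^2+\mathbb E|\xi|^2)(1\wedge|k|^2).
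$$
The claim follows from (3). ∎

**Lemma 5.** *Let the step sizes satisfy Assumption 3.*

1. *A martingale difference sequence bounded in $L^p$ is almost surely negligible.*
2. *If $(U_t)$ is bounded in $L^p$ and $j$ is fixed, then $(U_{t+j}-U_t)$ is almost surely negligible.*
3. *If $(U_t)$ is negligible and $y_t=(1-\gamma_t)y_{t-1}+\gamma_tU_t$, then $y_t\to0$.*

*Proof.* Part 1 is [2, Proposition 4.2].

For part 2, it suffices to take $j=1$. Summation by parts gives
$$
\sum_{t=s+1}^m\gamma_t(U_{t+1}-U_t)=\gamma_mU_{m+1}-\gamma_{s+1}U_{s+1}+\sum_{t=s+2}^m(\gamma_{t-1}-\gamma_t)U_t .
$$
Since $p\ge1+p/2$, we have $\sum_t\gamma_t^p<\infty$, so the boundary terms vanish almost surely. The series $\sum_t(\gamma_{t-1}-\gamma_t)|U_t|$ has finite mean, so its tails vanish too.

For part 3, let $s$ be large and $\sum_{t=s+1}^m\gamma_t\le1$. Summation by parts gives $|y_m|\le\exp(-\sum_{t=s+1}^m\gamma_t)|y_s|+o(1)$, uniformly in $m$. We conclude by iterating over consecutive intervals whose step sizes sum to between $1/2$ and $1$. ∎

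## Appendix B: Proof of Theorem 2

### B.1 Localization

Let $\Theta$ be a closed ball centered at zero, and let $\mathrm{pr}$ be the Euclidean projection onto it. Replace $K_\theta$, $\pi_\theta$ and $H(\theta,\cdot)$ by their values at $\mathrm{pr}(\theta)$. The new recursion agrees with the original one until the parameter leaves $\Theta$. By taking a union over integer radii, it suffices to prove almost sure negligibility for the new recursion.

Assumption 2 now holds uniformly on $\mathbb R^d$. Below, $C$ denotes constants that depend only on $d$, $p$, $\mu$, $\sup_t\sup|r_t|$, $c$, $b$, $\rho$ and $\alpha$. We write $H_t=H+r_t$.

Iterating the drift condition gives $K_\theta^mW^p\le\rho^mW^p+b/(1-\rho)$. Truncating $W^p$, integrating against $\pi_\theta$, and letting $m\to\infty$ yields $\pi_\theta(W^p)\le b/(1-\rho)$. Thus $|g_t|\le CW(X_t)$. The drift condition also shows that $\sup_t\mathbb EW(X_t)^p$ is finite from any initial point, and at most $C$ after a warm start. Finally, Jensen's inequality gives

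$$
K_\theta W\le\rho_1W+b_1\mathbf 1_A,\qquad\rho_1=\rho^{1/p},\quad b_1=b^{1/p}.\tag{4}
$$

### B.2 Proof of Lemma 1

Fix $\varepsilon>0$. Choose a law $\hat\mu$ with $\mathrm{TV}(\hat\mu,\mu)\le\varepsilon$ whose density is bounded by some $\Lambda$ and supported in a cube of side $\Lambda$. Fix $n$ with $\ell:=n^2\ge\Lambda$.

Take a sequence of warm starts $(s,\theta,\nu)$ with $s\to\infty$ that attains the limit superior defining $\delta_n$. By compactness, we may assume that $\mathrm{pr}(\theta)\to\theta_*$. All $o(1)$ terms refer to this sequence, with $n$ and $\varepsilon$ fixed. Put $\pi=\pi_{\theta_*}$ and $H_*=H(\theta_*,\cdot)$.

**Rescaling.** Let $\vartheta(z)=\theta+\gamma_sz$, $z_j=(\theta_{s+j}-\theta)/\gamma_s$ and $a_j=\gamma_{s+j}/\gamma_s$. Then $a_j\le1$, $a_j\to1$, and

$$
z_0=H_s(\theta,X_s)+\xi_s,\qquad z_j=z_{j-1}+a_j\big[H_{s+j}(\vartheta(z_{j-1}),X_{s+j})+\xi_{s+j}\big].
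$$

Identify the torus $\mathbb T$ with $[-\ell/2,\ell/2)^d$. The *wrapped chain* follows the same recursion, but reduces $z_j$ modulo $\ell$ after every step. Since $\mathbb E\max_{j\le n}|z_j|\le Cn$, it agrees with the actual chain up to step $n$ with probability at least $1-C/n$.

We have $\mathrm{pr}(\vartheta(z))\to\theta_*$ uniformly on $\mathbb T$. Assumption 1 therefore gives

$$
\sup_{z\in\mathbb T}\mathrm{TV}(\pi_{\vartheta(z)},\pi)=o(1),\qquad
\max_{j\le n}\,\sup_{z\in\mathbb T}\int|a_jH_{s+j}(\vartheta(z),x)-H_*(x)|\,\pi(\mathrm dx)=o(1).\tag{5}
$$

**The frozen chain.** Let $U_z$ and $U'_z$ be the maximal-coupling kernels that carry $\pi$ to $\pi_{\vartheta(z)}$ and $\pi_{\vartheta(z)}$ to $\pi$, respectively. They can be chosen jointly measurable because $\mathsf X$ is standard Borel. The kernel $\hat K_z=U_zK_{\vartheta(z)}U_z'$ preserves $\pi$. When it is started from $\pi$, each of the two coupling steps moves the point with probability $\mathrm{TV}(\pi_{\vartheta(z)},\pi)$. Hence

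$$
\int\mathrm{TV}\big(\hat K_z(x,\cdot),K_{\vartheta(z)}(x,\cdot)\big)\,\pi(\mathrm dx)\le2\,\mathrm{TV}(\pi_{\vartheta(z)},\pi).\tag{6}
$$

The *frozen chain* on $\mathbb T\times\mathsf X$ starts from $x\sim\nu U'_0$ and $z=H_s(\theta,x)+\hat\xi$ modulo $\ell$, where $\hat\xi\sim\hat\mu$ is independent. It then alternates between updating $x$ by $\hat K_z$ and applying the kernel $S$ of Lemma 4.

Let $u_0$ be its initial density with respect to $M=\mathrm{Unif}(\mathbb T)\otimes\pi$. Let $v_j$ and $u_j=S^*v_j$ be its densities after the two halves of step $j$. Since $\nu U_0'\le\pi/\alpha$, we have $u_0\le\Lambda\ell^d/\alpha$. Both half-steps preserve $M$, so

$$
u_j,\ v_j\le\Lambda\ell^d/\alpha\quad\text{for all }j.\tag{7}
$$

**Comparison of the paths.** Couple two Markov chains maximally until they first disagree. This bounds the total variation between their path laws by that between their initial laws, plus the sum of the expected one-step total variations. The expectations can be taken under either chain. We apply this to the wrapped and frozen chains, and take expectations under the frozen one. By (7), it suffices to control integrals against $M$.

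- The initial laws differ by at most $\varepsilon+\mathrm{TV}(\pi_\theta,\pi)/\alpha=\varepsilon+o(1)$.
- Each state update contributes $o(1)$, by (5) and (6).
- Each parameter update contributes $o(1)$. Indeed, translations and dilations act continuously on $L^1(\mathbb R^d)$, so $\mathrm{TV}(\mathrm{Law}(a\xi+y),\mu)\to0$ as $(a,y)\to(1,0)$. We use this with $a=a_j$ and $y=a_jH_{s+j}(\vartheta(z),x)-H_*(x)$, which tends to zero in $M$-measure by (5).

Consequently, the path laws of the actual and frozen chains up to step $n$ differ in total variation by at most
$$
\varepsilon':=\varepsilon+C/n+o(1).
$$

**Entropy balance.** Put $D_j=\mathrm{Ent}(v_j)-\mathrm{Ent}(u_j)$. By Lemma 3, $D_j\ge0$ and $\mathrm{Ent}(v_j)\le\mathrm{Ent}(u_{j-1})$. Therefore
$$
\sum_{j=1}^nD_j\le\mathrm{Ent}(u_0)\le\log(\Lambda n^{2d}/\alpha).
$$

For the actual chain, $\mathbb P(W(X_{s+j})>R)\le C/R$. For the frozen chain, this probability is thus at most $C/R+\varepsilon'$. Rescaling preserves total variation, so Lemma 4 gives
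$$
\mathrm{TV}(P_j,Q_j)\le2\varepsilon'+\mathrm{TV}(u_j,v_j)\le3\varepsilon'+C/R+CR\sqrt{D_j}.
$$
Averaging over $j$ and passing to the limit along the sequence, we obtain
$$
\delta_n\le3\varepsilon+\frac Cn+\frac CR+CR\sqrt{\frac{\log(\Lambda n^{2d}/\alpha)}{n}}.
$$
The right-hand side does not depend on $\theta_*$. Let $n\to\infty$, and then let $R\to\infty$ and $\varepsilon\to0$. ∎

### B.3 Proof of Lemma 2

**Warm starts.** Let $\mathcal K$ be the kernel on $\mathbb R^d\times\mathsf X$ that keeps $\theta$ and applies $K_\theta$ to $x$. Then $Q_j=P_{j-1}\mathcal K$. Put
$$
\bar P=\frac1n\sum_{j=0}^{n-1}P_j,\qquad\bar Q=\bar P\mathcal K=\frac1n\sum_{j=1}^nQ_j,\qquad\delta=\frac1n+\frac1n\sum_{j=1}^n\mathrm{TV}(P_j,Q_j).
$$
We have $\mathrm{TV}(\bar P,\bar Q)\le\delta$. Applying $\mathcal K$ repeatedly gives $\mathrm{TV}(\bar Q,\bar Q\mathcal K^i)\le i\delta$.

Let $Q^\circ$ have the same $\theta$-marginal as $\bar Q$, and conditional laws $\pi_\theta$. Averaging over $1\le i\le m$ and using Assumption 2(c), we get
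$$
\mathrm{TV}(\bar Q,Q^\circ)\le m\delta+\eta_m(R)+C/R.
$$
The function $H-h$ has mean zero under $Q^\circ$, and second moment at most $C$ under both laws. By the Cauchy–Schwarz inequality,
$$
\Big|\frac1n\sum_{j=1}^n\mathbb Eg_{s+j}\Big|=\Big|\int(H-h)\,\mathrm d(\bar Q-Q^\circ)\Big|\le C\big(m\delta+\eta_m(R)+1/R\big)^{1/2}.
$$

Define $\beta_n=\limsup_{s\to\infty}\sup_{\text{warm starts}}|\sum_{j=1}^n\mathbb Eg_{s+j}|$, which is at most $Cn$. Apply Lemma 1 and let $n$, $m$ and $R$ tend to infinity in this order. This gives $\beta_n=o(n)$, and hence $\beta_n^*:=\max_{i\le n}\beta_i=o(n)$.

**Arbitrary starts.** For $x\in A$, let $\nu_{\theta,x}$ be the normalization of $K_\theta(x,\cdot)\wedge\pi_\theta$. By Assumption 2(b),
$$
\nu_{\theta,x}\le\pi_\theta/\alpha,\qquad K_\theta(x,\cdot)\ge\alpha\nu_{\theta,x}.
$$
We can therefore realize each transition from $A$ by tossing a coin with success probability $\alpha$, drawing from $\nu_{\theta,x}$ on success and from the residual kernel otherwise.

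Start from $(\theta_s,X_s)=(\theta,x)$, and let $s+N$ be the time of the first successful draw. Put
$$
\Sigma=\sum_{j=1}^n\mathbb E\big[\mathbf 1_{\{N\ge j\}}W(X_{s+j})\big]<\infty .
$$
The event $\{N\ge j\}$ is determined before step $s+j$, and $\mathbb P(N=j)=\alpha\,\mathbb P(N\ge j,\ X_{s+j-1}\in A)$. Thus (4) gives $\Sigma\le\rho_1(W(x)+\Sigma)+b_1/\alpha$, that is, $\Sigma\le CW(x)$. This controls the terms $g_{s+j}$ with $j\le N$.

Given $N=j$ and the history up to time $s+j-1$, the process has a warm start at time $s+j$. For $s$ larger than some $s_0(n)$, the remaining terms therefore contribute at most $\beta_n^*+1$. Altogether,
$$
\Big|\sum_{j=1}^n\mathbb Eg_{s+j}\Big|\le CW(x)+\beta_n^*+1 .
$$
Since $W\ge1$, this is at most $\varepsilon nW(x)$ for large $n$. ∎

### B.4 Finalizing the proof

The sequence $(r_t)$ is negligible because it tends to zero, and $(\xi_t)$ is negligible by Lemma 5(1). It remains to treat $(g_t)$.

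Let $(\mathcal F_t)$ be the natural filtration. Take $\varepsilon$ and $n$ as in Lemma 2, and put $\bar g_t=\frac1n\sum_{j=1}^n\mathbb E[g_{t+j}\mid\mathcal F_t]$. For each $j$,
$$
g_t-\mathbb E[g_{t+j}\mid\mathcal F_t]=(g_t-g_{t+j})+\sum_{i=1}^j\big(\mathbb E[g_{t+j}\mid\mathcal F_{t+i}]-\mathbb E[g_{t+j}\mid\mathcal F_{t+i-1}]\big).
$$
As a sequence in $t$, each term of the last sum is a shifted martingale difference sequence bounded in $L^p$. By Lemma 5(1) and (2), $(g_t-\bar g_t)$ is negligible. The same argument shows that $V_t=W(X_t)-\mathbb E[W(X_{t+1})\mid\mathcal F_t]$ is negligible.

For $t\ge s_0$, Lemma 2 and (4) give
$$
|\bar g_t|\le\varepsilon W(X_t)\le\frac{\varepsilon\,(b_1+V_t)}{1-\rho_1}.
$$
Hence, for $(g_t)$, the limit superior in the definition of negligibility is almost surely at most $\varepsilon b_1T/(1-\rho_1)$. Letting $\varepsilon\to0$ along a sequence, for each integer $T$, proves Theorem 2. ∎

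## Appendix C: Counterexamples

### C.1 Proof of Theorem 3

**The kernels.** Let $\mathsf X=\{\pm1\}^2$ and write $X_t=(Y_t,Z_t)$. Given a Borel function $\chi:\mathbb R^d\to\{\pm1\}$, draw $Y_{t+1}$ uniformly and independently, and set

$$
Z_{t+1}=S_{t+1}\,\chi(\theta_t)\,Y_t,\tag{8}
$$

where the $S_t$ are independent signs with mean $1/2$. For each fixed $\theta$, this kernel preserves the uniform law $\pi$, and all its entries are at least $1/8$. Let $H(\theta,(y,z))=ze_1-\theta$, so that $h(\theta)=-\theta$.

Let $E$ be a Lebesgue-null Borel set that carries the singular part of $\mu$. The set
$$
\mathcal Z=\bigcup_{t\ge1}(\mathbb Q^d+\gamma_tE)
$$
is Borel, null, and invariant under rational translations. Let $\chi=1$ on $\mathcal Z$ and $\chi=-1$ elsewhere. By Fubini's theorem, there is $a\in\mathbb R^d$ such that $\mathbb P(a+\gamma_t\xi_t\in\mathcal Z)=0$ for all $t$.

**The remainders.** Choose integers $k_t\ge\sqrt d/(\gamma_t\bar r_t)$. Define $r_t$ so that $\theta+\gamma_t(H+r_t)$ is the coordinatewise rounding of $\theta+\gamma_tH$ to the grid $k_t^{-1}\mathbb Z^d$ if $y=1$, and to the grid $a+k_t^{-1}\mathbb Z^d$ if $y=-1$. Then $|r_t|\le\bar r_t$.

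**The limit.** Let $t\ge1$. If $Y_t=-1$, then $\theta_t\notin\mathcal Z$ almost surely, by the choice of $a$. If $Y_t=1$, then $\theta_t\in\mathcal Z$ exactly when $\xi_t\in\gamma_t^{-1}\mathcal Z$. This set is null and contains $E$, so the event agrees almost surely with $\{\xi_t\in E\}$. Therefore
$$
Z_{t+1}=S_{t+1}\big(1-2\cdot\mathbf 1\{Y_t=1,\ \xi_t\notin E\}\big)\quad\text{almost surely}.
$$
The variables $(Z_t)_{t\ge2}$ are thus i.i.d. with mean $m_\mu/2$. The vector $y_t=\theta_t-(m_\mu/2)e_1$ satisfies
$$
y_t=(1-\gamma_t)y_{t-1}+\gamma_t\big[(Z_t-m_\mu/2)e_1+r_t+\xi_t\big].
$$
Each of the three sequences in the bracket is almost surely negligible. Lemma 5(3) gives $y_t\to0$. ∎

### C.2 Two further examples

**Without noise, failure does not require a remainder.** Let $d=2$, $r_t=\xi_t=0$ and $H(\theta,(y,z))=(y,z)-\theta$, with the kernels (8). Take $\gamma_1=1$ and $\gamma_t=c/t$ for $t\ge2$, where $c\in(0,1)$ is transcendental.

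The first coordinate of $\theta_t$ is $q_t(c)$, where the rational polynomials $q_t$ satisfy
$$
q_1=Y_1,\qquad q_t(u)=(1-u/t)\,q_{t-1}(u)+uY_t/t .
$$
If $Y_1=\dots=Y_t$, then $q_t$ is the constant $Y_t$. Otherwise, let $k$ be the first index with $Y_k\ne Y_1$. Then $q_t$ has degree $t-k+1$ and leading coefficient $\pm2/(k(k+1)\cdots t)$. These two quantities determine $t$, and $Y_t=q_t(t)$.

By transcendence, the number $q_t(c)$ determines $q_t$, and hence $Y_t$. There are only countably many such numbers, so some Borel $\chi$ satisfies $\chi(\theta_t)=Y_t$ for all $t\ge1$. Then $Z_{t+1}=S_{t+1}$. By Lemma 5, $\theta_t\to(0,1/2)$ from every initial point, although $h(\theta)=-\theta$.

**Assumption 2(b) cannot be deleted.** Let $\mathsf X=\{*\}\sqcup\mathbb R^d$. Put $K_\theta(x,\cdot)=\delta_*$ if $x\in\{*,\theta\}$, and $K_\theta(x,\cdot)=\delta_\theta$ otherwise. Then $K_\theta^2(x,\cdot)=\delta_*=\pi_\theta$. With $H(\theta,x)=\mathbf 1\{x\ne*\}e_1-\theta$, all the other assumptions hold, and $h(\theta)=-\theta$.

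If $\mu$ has a density, then $\theta_t\ne\theta_{t-1}$ almost surely. A chain started outside $\{*,\theta_0\}$ therefore never reaches $*$, and $\theta_t\to e_1$ by Lemma 5.

## Appendix D: Proofs of the finite-time bounds

### D.1 Proof of Theorem 4

Let $P_t=\mathrm{Law}(\theta_t,X_t)$ and $Q_t=\mathrm{Law}(\theta_{t-1},X_t)$. For a law $P$ of $(\theta,X)$, define
$$
I(P)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\theta)\,\|\,\pi_\theta\big),\qquad F(P)=I(P)-\mathrm{ent}(\theta),
$$
where $\mathrm{ent}$ is the differential entropy. Equivalently, $F(P)$ is the expected log-density of $P$ with respect to $\mathrm d\theta\,\pi_\theta(\mathrm dx)$. Each $\theta_t$ has a bounded density and a finite second moment, so $\mathrm{ent}(\theta_t)$ is finite. The two steps below show inductively that $F(Q_t)$ and $F(P_t)$ are finite.

**State update.** Fix $\theta$, and let $v$ be the density of $\mathrm{Law}(X_{t-1}\mid\theta_{t-1}=\theta)$ with respect to $\pi_\theta$. Assumption 4(c) also holds for the adjoint $K_\theta^*$. By Lemma 3,
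$$
\mathrm{Ent}(v)-\mathrm{Ent}(K_\theta^*v)\ge\mathrm{Var}_{\pi_\theta}(\sqrt v)/\tau .
$$
The Cauchy–Schwarz inequality, applied to $|v-1|=|\sqrt v-1|(\sqrt v+1)$, gives
$$
\mathrm{TV}(v\pi_\theta,\pi_\theta)^2\le1-\big(\pi_\theta(\sqrt v)\big)^2=\mathrm{Var}_{\pi_\theta}(\sqrt v).
$$
Applying $K_\theta$ cannot increase this distance, and it leaves the law of the parameter unchanged. Thus

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_t\mid\theta_{t-1}),\pi_{\theta_{t-1}}\big)^2\le\tau\,[F(P_{t-1})-F(Q_t)].\tag{9}
$$

**Parameter update.** Now let $v$ and $u$ be the densities of $Q_t$ and $P_t$ with respect to $\mathrm d\theta\,\pi_\theta(\mathrm dx)$. Let $\phi$ be the density of $\mathcal N(0,\gamma^2\sigma^2\mathbf I_d)$. The triple $(\theta,x,\theta')=(\theta_{t-1},X_t,\theta_t)$ has density
$$
v(\theta,x)\,p_\theta(x)\,\phi\big(\theta'-\theta-\gamma H(\theta,x)\big).
$$
We compare it with the backward density
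$$
u(\theta',x)\,p_{\theta'}(x)\,\phi\big(\theta'-\theta-\gamma H(\theta',x)\big),
$$
which has total mass one, as is seen by integrating over $\theta$ first. With $D=H(\theta,x)-H(\theta',x)$, the logarithm of the ratio of the two is
$$
\log v(\theta,x)-\log u(\theta',x)+\log\frac{p_\theta(x)}{p_{\theta'}(x)}+\frac{|D|^2+2D\cdot\xi_t}{2\sigma^2}.
$$

Its expectation is a KL divergence, so it is nonnegative. Since $\mathbb E|\theta'-\theta|^2\le\gamma^2\Gamma^2$, Assumption 4 gives
$$
\mathbb E\Big|\log\frac{p_\theta(x)}{p_{\theta'}(x)}\Big|\le B\gamma\Gamma,\qquad\mathbb E|D|^2\le\omega^2,\qquad\mathbb E|D\cdot\xi_t|\le\omega\sigma\sqrt d .
$$
It follows that

$$
F(P_t)\le F(Q_t)+w.\tag{10}
$$

**Summation.** By (9) and (10), the sum over $t\le T$ of the left-hand side of (9) is at most $\tau[F(P_0)-F(P_T)+Tw]$. Since $I(P_T)\ge0$,
$$
F(P_0)-F(P_T)\le I_0+\mathrm{ent}(\theta_T)-\mathrm{ent}(\theta_0).
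$$
Minkowski's inequality gives $\mathbb E|\theta_T-\theta^\circ|^2\le(T+1)^2\gamma^2\Gamma^2$. The Gaussian maximizes entropy for a given second moment, and $\mathrm{ent}(\theta_0)=\frac d2\log(2\pi e\gamma^2\sigma^2)$. The right-hand side above is therefore at most $J_T$. ∎

### D.2 Proof of Corollary 2

Assumption 4(b) gives $\int|p_\theta-p_{\theta'}|\le e^{B|\theta-\theta'|}-1$. Subdividing the segment from $\theta$ to $\theta'$ improves this to $B|\theta-\theta'|$. Hence $\nabla f$ is $(L+BG)$-Lipschitz.

Let $b_t=\mathbb E[g_t\mid\theta_{t-1}]$, so that $|b_t|\le2G\,\mathrm{TV}(\mathrm{Law}(X_t\mid\theta_{t-1}),\pi_{\theta_{t-1}})$. Since $\Gamma^2=2G^2$, smoothness and Young's inequality give
$$
\mathbb Ef(\theta_t)\le\mathbb Ef(\theta_{t-1})-\frac\gamma2\mathbb E|\nabla f(\theta_{t-1})|^2+\frac\gamma2\mathbb E|b_t|^2+(L+BG)\gamma^2G^2 .
$$
Summing over $t$ and applying Theorem 4, we obtain
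$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\theta_t)|^2\le\frac{2\Delta}{\gamma T}+2\gamma G^2(L+BG)+4G^2\tau\Big(w+\frac{J_T}T\Big).
$$
Finally, $w=\sqrt2\,\gamma BG+\sqrt2\,\gamma dL+d\gamma^2L^2\le3\gamma(dL+BG)$. Together with $\tau\ge1$, this proves the claim. ∎
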